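\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\bmo}{\mathbb{H}^2_{\rm BMO}}
\newcommand{\gh}{\widehat{\gamma}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\esssup}{ess\,sup}
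\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Which risk premia are mean-field equilibria\\ with exponential utility?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse problem for the mean-field price formation model of Fujii and Sekine, in which investors with exponential utility and bounded liabilities trade stocks in zero net supply. We show that a BMO risk-premium process clears the market for some bounded liability if and only if it admits a martingale density satisfying Muckenhoupt's condition $A_1$. Equivalently, the conditional expected returns of positive portfolios must be uniformly bounded. When the stocks span the common noise, we obtain two finer results. First, the infimum over such liabilities of the oscillation of risk aversion times liability lies between $\Lambda$ and $\sqrt{\Lambda^2+4\Lambda}+4\arsinh(\sqrt\Lambda/2)$, where $\Lambda$ is the maximal drawdown of the risk-neutral conditional expectation of the log-density. Both bounds are sharp for every $\Lambda$. Second, we determine exactly which pairs of a risk premium and an aggregate liability occur in equilibrium.
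\end{abstract}

\section{Introduction}

An equilibrium model of asset prices has content only to the extent that it rules some prices out. Its inverse problem therefore matters as much as its solvability: given a price process, is there an economy of the prescribed kind in which this process clears the market? For a representative agent and diffusion prices, this question was studied by Bick~\cite{Bick} and He \& Leland~\cite{HL}. For heterogeneous agents, the basic result is due to Constantinides \& Duffie~\cite{CD}; see also Krebs~\cite{Krebs}. In discrete time and with power utility, they support any pricing kernel obeying a one-sided inequality by designing unbounded idiosyncratic shocks under which nobody trades.

In continuous time, the research on incomplete markets with exponential utility has concentrated on the direct problem, which leads to quadratic backward stochastic differential equations (BSDEs). For finitely many agents, we refer to Kardaras, Xing \& \v Zitkovi\'c~\cite{KXZ} and Xing \& \v Zitkovi\'c~\cite{XZ}. Fujii \& Sekine~\cite{FS} consider a large population with bounded liabilities that depend on both common and idiosyncratic noise. Building on Hu, Imkeller \& M\"uller~\cite{HIM}, they solve the individual problem for every risk premium $\theta\in\bmo$, and they construct a market-clearing $\theta$ when the liability is small or additive. More recently, Horst, Schmidek \& Zhang~\cite{HSZ} have proved convergence of finite-agent equilibria under a dimension-free smallness condition, and Sekine~\cite{Sekine} has added default risk. Related mean-field BSDEs are solved in \cite{DNW,Zhang}.

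All of these works start from the liabilities. To our knowledge, it has not been asked which elements of $\bmo$ the model of \cite{FS} can produce, or how large the liabilities must be to produce them. The device of \cite{CD} does not settle this. With bounded liabilities, equilibria without trade yield only premia that have a pricing kernel bounded above and away from zero (Corollary~\ref{cor-notrade}), and we shall see that there are others.

This paper answers the question with three results. Let $\calc(\theta)$ be the infimum of the oscillation of $\gamma F$ over all bounded liabilities $F$ for which $\theta$ clears the market, where $\gamma$ is the risk aversion.
\begin{itemize}
\item For any number of stocks, $\calc(\theta)$ is finite if and only if some martingale density $D$ satisfies $D_t\le KD_T$ for a constant $K$ (Theorem~\ref{th-main}). This is the martingale form of Muckenhoupt's condition $A_1$; see \cite{Kazamaki}. The best $K$ equals the supremum of the conditional expected gross returns of positive portfolios. In particular, bounded liabilities never produce a nonzero constant premium.
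\item If the stocks span the common noise, then $\Lambda\le\calc(\theta)\le\Phi(\Lambda)$, where
\begin{equation}\label{Phi}
\Phi(\lambda):=\sqrt{\lambda^2+4\lambda}+4\arsinh(\sqrt\lambda/2).
\end{equation}
Here $\Lambda$ is the essential supremum of the profit made, over any time interval, by an optimizing investor with unit risk aversion and no liability. For each value of $\Lambda$, each bound is attained by some premium (Theorem~\ref{th-sharp}).
\item Under the same spanning condition, we characterize the possible pairs of a premium and an aggregate liability (Theorem~\ref{th-agg}).
\end{itemize}

Our constructions use uninsurable lotteries to separate the pricing kernel from the aggregate liability, an idea that comes from \cite{CD}. An unbounded kernel requires an unbounded number of lotteries, and their outcomes would accumulate. The new point is that the agents can trade among themselves so that past outcomes are cancelled in exactly those states where further lotteries are needed. The $A_1$ condition bounds the losses from these trades in all other states.

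Sections~\ref{sec-notation} and \ref{sec-model} present the model and some tools. The three results are proved in Sections~\ref{sec-char}, \ref{sec-sharp} and \ref{sec-agg}. Section~\ref{sec-concl} lists remaining questions, and two technical proofs are given in the Appendix.

\section{Notations}\label{sec-notation}

We use the probability spaces of \cite{FS}, with a horizon $T>0$. All filtrations are augmented.
\begin{itemize}
\item $(\Omega^0,\calf^0,\mathbb P^0)$ carries the common noise, a $d_0$-dimensional Brownian motion $W^0$. It generates $\mathbb F^0=(\calf^0_t)$, and $\calf^0=\calf^0_T$. The set of $\mathbb F^0$-stopping times with values in $[0,T]$ is $\calt^0$.
\item $(\Omega^1,\calf^1,\mathbb P^1)$ carries the idiosyncratic noise. Its filtration is generated by a $d$-dimensional Brownian motion $W^1$, $d\ge1$, and by an independent pair $(\xi,\gamma)$ known at time $0$. The first coordinate of $W^1$ is $W^{1,1}$.
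\item We work on the product space, with measure $\mathbb P$ and filtration $\mathbb F^{0,1}$. The smaller filtration generated by $(W^0,W^1)$ is $\mathbb G=(\mathcal G_t)$.
\item $\mathbb S^\infty$ is the space of bounded continuous adapted processes. $\mathbb H^2$ consists of the progressive $z$ with $\E\int_0^T|z_t|^2dt<\infty$, and $\bmo$ of those with
\[
\|z\|^2_{\bmo}:=\sup_\tau\Bigl\|\E\Bigl[\int_\tau^T|z_t|^2dt\,\Big|\,\calf^{0,1}_\tau\Bigr]\Bigr\|_\infty<\infty .
\]
\end{itemize}
Vectors are columns, and $\cale$ is the stochastic exponential. We write $X^*_t:=\sup_{s\le t}X_s$ and $\osc G:=\esssup G-\essinf G$.

We use two facts from Kazamaki~\cite{Kazamaki}. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale, and the space $\bmo$ is invariant under the associated change of measure.

\section{The market and supporting liabilities}\label{sec-model}

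\subsection{The market and the agents}

The following assumption is in force throughout.

\begin{assumption}
{\rm (i)} The interest rate is zero. There are $n\le d_0$ stocks, with
\[
dS_t={\rm diag}(S_t)\,\sigma_t(dW^0_t+\theta_tdt).
\]
The $n\times d_0$ matrix process $\sigma$ is given. It is bounded and $\mathbb F^0$-progressive, and $\sigma\sigma^\top$ is uniformly positive definite.\\
{\rm (ii)} The initial wealth $\xi$ and the risk aversion $\gamma>0$ are given, and $\xi$, $\gamma$ and $1/\gamma$ are bounded.
\end{assumption}

Let $L_t:={\rm Range}(\sigma_t^\top)$, and let $z=z^\parallel+z^\perp$ be the orthogonal decomposition of $z\in\mathbb R^{d_0}$ with $z^\parallel\in L_t$. A \emph{premium} is an $\mathbb F^0$-progressive $\theta\in\bmo$ with $\theta_t\in L_t$. A \emph{liability} is a bounded $\calf^{0,1}_T$-measurable random variable $F$. We always write $G:=\gamma F$.

An agent chooses the amounts $\pi$ invested in the stocks, or equivalently $p=\sigma^\top\pi$, to maximize
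\[
\E\bigl[-\exp(-\gamma(\mathcal W_T-F))\bigr],\qquad \mathcal W_t=\xi+\int_0^tp_s\cdot(dW^0_s+\theta_sds).
\]
The strategy is admissible if $p\in\mathbb H^2$ and $e^{-\gamma\mathcal W}$ is of class D. We rely on the following result.

\begin{proposition}[{\cite[Section 3.3]{FS}}]\label{prop-FS}
For every premium and every liability, the BSDE
\begin{equation}\label{bsde}
dy_t=\Bigl(z^0_t\cdot\theta_t+\tfrac12|\theta_t|^2-\tfrac12|z_t^{0\perp}|^2-\tfrac12|z^1_t|^2\Bigr)dt+z^0_t\cdot dW^0_t+z^1_t\cdot dW^1_t,\qquad y_T=G,
\end{equation}
has exactly one solution in $\mathbb S^\infty\times\mathbb H^2\times\mathbb H^2$. It satisfies $z^0,z^1\in\bmo$, and the unique optimal strategy is $p^*=(z^{0\parallel}+\theta)/\gamma$.
\end{proposition}

The population consists of agents $i\in\mathbb N$ defined on independent copies $\Omega^i$ of $\Omega^1$. Agent $i$ has the liability $F(\omega^0,\omega^i)$, and her optimal strategy is $\pi^{i,*}$.

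\begin{definition}
A liability $F$ \emph{supports} a premium $\theta$ if
\[
\lim_{N\to\infty}\E\int_0^T\Bigl|\frac1N\sum_{i=1}^N\pi^{i,*}_t\Bigr|^2dt=0 .
\]
We set $\calc(\theta):=\inf\{\osc(\gamma F): F\text{ supports }\theta\}$, with $\inf\emptyset=\infty$.
\end{definition}

We introduce the population average and its version weighted by risk tolerance:
\[
\Eb[X]:=\E[X\,|\,\calf^0],\qquad \Et[X]:=\Eb[\gh X/\gamma],\qquad \gh:=1/\E[1/\gamma].
\]
They agree on $\mathcal G_T$-measurable variables. The strategies $\pi^{i,*}$ are conditionally i.i.d., so the expectation in the definition equals $\E\int_0^T|\Eb[\pi^*_t]|^2dt+O(1/N)$. Hence
\begin{equation}\label{clear}
F\text{ supports }\theta\quad\Longleftrightarrow\quad \Et[z^{0\parallel}]=-\theta\quad dt\otimes\mathbb P\text{-a.e.}
\end{equation}
Inserting \eqref{clear} in \eqref{bsde} gives the mean-field BSDE of \cite{FS}. The supported premia are thus exactly those generated by its bounded solutions. Adding a constant to $G$ does not affect \eqref{clear}.

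\subsection{Aggregation and verification}

The set of \emph{martingale densities} of $\theta$ is
\[
\cald(\theta):=\Bigl\{D=\cale\Bigl(\int\eta\cdot dW^0\Bigr):\ \eta\in\bmo\text{ is $\mathbb F^0$-progressive and }\eta^\parallel=-\theta\Bigr\}.
\]
We put $W^D:=W^0-\int\eta\,dt$, so that $d(1/D)=-(1/D)\,\eta\cdot dW^D$. The \emph{$A_1$ constant} of $D$ is
\[
[D]:=\Bigl\|\sup_{s\le t\le T}D_s/D_t\Bigr\|_\infty\in[1,\infty].
\]
Since $D$ is a martingale, it suffices to take $t=T$ in this supremum.

The BMO requirement is automatic when $[D]$ is finite. Indeed, for any positive local martingale $D=\cale(\int\eta\cdot dW^0)$, taking conditional expectations of the increments of $-\log D$ along a localizing sequence gives
\begin{equation}\label{A1bmo}
\|\eta\|^2_{\bmo}\le2\log[D].
\end{equation}

Averaging the agents' equations is a familiar source of a priori estimates \cite{KXZ,XZ}. We need it in a pathwise form.

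\begin{lemma}\label{lem-agg}
Let $F$ support $\theta$. Then $\eta:=\Et[z^0]$ defines a density $D\in\cald(\theta)$, and $u:=\Et[y]$ satisfies
\begin{equation}\label{agg}
u_t=u_0+\log D_t-A_t,\qquad A_t:=\frac12\int_0^t\Et\bigl[|z_s^{0\perp}-\eta_s^\perp|^2+|z^1_s|^2\bigr]ds .
\end{equation}
Moreover, $\log[D]\le\osc G$.
\end{lemma}
\begin{proof}
We have $\eta^\parallel=-\theta$ by \eqref{clear}, and $\eta\in\bmo$ by Jensen's inequality and the boundedness of $\gh/\gamma$. The operator $\Et$ commutes with the $dt$- and $dW^0$-integrals in \eqref{bsde} and annihilates the $dW^1$-integral. Thus
\[
du=\eta\cdot dW^0-\tfrac12\bigl(|\theta|^2+\Et[|z^{0\perp}|^2+|z^1|^2]\bigr)dt,
\]
which is \eqref{agg}. The bounded process $e^y$ has the drift $\frac12e^y|z^{0\parallel}+\theta|^2\ge0$, so $y\le\esssup G$. Since also $u_T\ge\essinf G$, we get $\log(D_t/D_T)\le u_t-u_T\le\osc G$.
\end{proof}

In the opposite direction, we construct $y$ forward in time and read off the liability at the end.

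\begin{lemma}\label{lem-ver}
Let $D\in\cald(\theta)$, and let $v,\zeta$ be progressive with $\int_0^T(|v|^2+|\zeta|^2)dt<\infty$ a.s. Suppose that $y\in\mathbb S^\infty$ satisfies
\begin{equation}\label{forward}
dy=d\log D+v\cdot dW^D-\tfrac12|v^\perp|^2dt+\zeta\cdot dW^1-\tfrac12|\zeta|^2dt
\end{equation}
and that $\Et[v^\parallel]=0$. Then $y_T/\gamma$ supports $\theta$, and $p^*=v^\parallel/\gamma$.
\end{lemma}
\begin{proof}
Put $z^0:=\eta+v$ and $z^1:=\zeta$. Since $\eta^\parallel=-\theta$,
\[
z^0\cdot\theta+\tfrac12|\theta|^2-\tfrac12|z^{0\perp}|^2=-\tfrac12|\eta|^2-v\cdot\eta-\tfrac12|v^\perp|^2 ,
\]
so \eqref{forward} is \eqref{bsde} with $G=y_T$. The drift of $e^{2y}$ is $e^{2y}(|z^{0\parallel}+\theta|^2+|z^0|^2+|z^1|^2)$. As $y$ is bounded, localization gives $z^0,z^1\in\mathbb H^2$. Now apply Proposition~\ref{prop-FS} and \eqref{clear}.
\end{proof}

\subsection{Idiosyncratic lotteries}

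The next lemma lets us complete a private lottery between any two common stopping times. It is proved in Appendix~\ref{app-lot}.

\begin{lemma}\label{lem-lot}
Let $\tau\le\rho$ belong to $\calt^0$.\\
{\rm (i)} There is an $\mathbb F^0$-progressive $\nu\ge0$, vanishing outside $(\tau,\rho)$, such that $\int_0^t\nu_sds<\infty$ for $t<\rho$, and $\int_0^\rho\nu_sds=\infty$ on $\{\tau<\rho\}$.\\
{\rm (ii)} Let $r>0$, and let $\chi$ be $\mathcal G_\tau$-measurable with $|\chi|\le r$. There is a $\mathbb G$-adapted process
\[
\ell_t=\chi+\int_\tau^t\zeta_s\cdot dW^1_s-\frac12\int_\tau^t|\zeta_s|^2ds,\qquad t\in[\tau,\rho],
\]
with values in $[-r,r]$ and with $\int_\tau^\rho|\zeta_s|^2ds<\infty$ a.s., such that $\Eb[e^{\ell_\rho}]=\Eb[e^\chi]$, and $\ell_\rho\in\{-r,r\}$ on $\{\tau<\rho\}$.
\end{lemma}

We call $\ell$ the \emph{$r$-lottery on $[\tau,\rho]$ started from $\chi$}.

\section{Characterization of the equilibrium risk premia}\label{sec-char}

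\subsection{Expected returns and the $A_1$ condition}

For a bounded $\mathbb F^0$-progressive $p$ with $p_t\in L_t$, let $X^p:=\cale(\int p\cdot(dW^0+\theta dt))$. This is the value of a portfolio that holds bounded proportions of its wealth in the stocks. Define
\[
K(\theta):=\sup_{p,\,t}\bigl\|\E[X^p_T/X^p_t\,|\,\calf^0_t]\bigr\|_\infty\in[1,\infty].
\]

\begin{proposition}\label{prop-dual}
For every premium, $K(\theta)=\min_{D\in\cald(\theta)}[D]$.
\end{proposition}

This is a dynamic counterpart of the criterion of Rokhlin \& Schachermayer~\cite{RS} for densities bounded from below. The proof, by standard dynamic programming, is in Appendix~\ref{app-dual}.

\subsection{Construction of a supporting liability}

The following process will cancel the outcome of a lottery by the time the density has doubled. Its quadratic variation must be bounded because of the term $|v^\perp|^2$ in \eqref{forward}.

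\begin{lemma}\label{lem-merge}
Let $D\in\cald(\theta)$ with $[D]=K<\infty$, let $k:=2K-1$, and let $\rho\in\calt^0$. There is an $\mathbb F^0$-adapted process $V_t=1+\int_\rho^t\varphi_s\cdot dW^D_s$, $t\in[\rho,T]$, such that
\[
0\le V\le2k,\qquad\int_\rho^T|\varphi_s|^2ds\le18k^2,\qquad V_t=0\ \text{ whenever }D_t\ge2D_\rho .
\]
\end{lemma}
\begin{proof}
On $[\rho,T]$, the process $R:=2D_\rho/D-1$ starts from $1$, is at most $k$, and is a stochastic integral with respect to $W^D$. Count $\langle R\rangle$ from $\rho$, and let
\[
V:=\frac{kR+R^2-\langle R\rangle}{k+1},\quad\text{stopped at its first zero.}
\]
The numerator is nonpositive when $R=0$. So $V$ is stopped no later than the first time at which $D=2D_\rho$. Until it is stopped we have $0\le R\le k$, and hence $V\le2k$ and $\langle R\rangle\le2k^2$. Finally, $dV=\frac{k+2R}{k+1}dR$, and this coefficient lies in $[0,3]$.
\end{proof}

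We can now state the first main result.

\begin{theorem}\label{th-main}
For a premium $\theta$, the following are equivalent.\\
{\rm (i)} Some liability supports $\theta$.\\
{\rm (ii)} Some $D\in\cald(\theta)$ satisfies the $A_1$ condition $[D]<\infty$.\\
{\rm (iii)} $K(\theta)<\infty$.\\
More precisely, $\log K(\theta)\le\calc(\theta)\le200\,K(\theta)^2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-agg} and Proposition~\ref{prop-dual}, only the upper bound remains. Take $D\in\cald(\theta)$ with $[D]=K:=K(\theta)<\infty$. Put $k:=2K-1$, and define $r>0$ by $\cosh r=4$, so that $\log4<r<2.1$.

We construct a $\mathbb G$-adapted solution of \eqref{forward} in cycles, beginning with $\tau_0:=0$ and $y_0:=\log4$. Suppose that $\tau_j\in\calt^0$ is given and that $y_{\tau_j}=\log4$ on $\{\tau_j<T\}$. On this event, the next cycle has two stages.

\emph{Lottery.} Let $\rho_j:=\inf\{t\ge\tau_j:D_t=2D_{\tau_j}\}\wedge T$, which exceeds $\tau_j$. Let $\ell$ be the $r$-lottery on $[\tau_j,\rho_j]$ started from $\log4$, and set
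\[
y_t:=\ell_t+\log(D_t/D_{\tau_j}),\qquad t\in[\tau_j,\rho_j].
\]
This satisfies \eqref{forward} with $v=0$. The outcome $b:=\ell_{\rho_j}\in\{-r,r\}$ satisfies $\Eb[e^b]=\cosh r$. Its two values are therefore conditionally equally likely, and $\Eb[b]=0$.

\emph{Cancellation.} Take $V$ and $\varphi$ from Lemma~\ref{lem-merge} with $\rho=\rho_j$, and put
\[
U_t:=\log\frac{D_t}{D_{\tau_j}}-\frac{r^2}2\int_{\rho_j}^t|\varphi_s^\perp|^2ds,\qquad
\tau_{j+1}:=\inf\{t\ge\rho_j:U_t=\log4\}\wedge T .
\]
Note that $U_{\rho_j}\le\log2$ and $\tau_{j+1}\in\calt^0$. Set $y:=U+bV$ on $[\rho_j,\tau_{j+1}]$. This agrees with the previous definition at $\rho_j$. Since $b^2=r^2$, it satisfies \eqref{forward} with $v=b\varphi$ and $\zeta=0$, and $\Et[v]=0$.

If $\tau_{j+1}<T$, then $D_{\tau_{j+1}}\ge4D_{\tau_j}=2D_{\rho_j}$. Thus $V_{\tau_{j+1}}=0$ and $y_{\tau_{j+1}}=\log4$, and the induction continues. Since $D$ has bounded paths, almost every path contains finitely many cycles. So $y$ is defined on $[0,T]$, and its integrands are pathwise square integrable.

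During a lottery, $-r-\log K\le y\le r+\log2$. During a cancellation, $|bV|\le2rk$ and $-\log K-9r^2k^2\le U\le\log4$. Hence $y$ always stays in a fixed interval of length
\[
\log4+\log K+4rk+9r^2k^2\le200K^2 .
\]
Lemma~\ref{lem-ver} completes the proof.
\end{proof}

\begin{corollary}\label{cor-notrade}
{\rm (i)} If a premium is deterministic and nonzero on some time interval of positive length, then no liability supports it.\\
{\rm (ii)} A premium is supported by a liability with $p^*=0$ if and only if $\log D$ is bounded for some $D\in\cald(\theta)$.
\end{corollary}
\begin{proof}
(i) Take $p=c\,\theta/(1+|\theta|)$ on that interval and $p=0$ elsewhere. Then $\E[X^p_T]=\exp(\int_0^Tp\cdot\theta\,dt)\to\infty$ as $c\to\infty$.

(ii) If $\log D$ is bounded, apply Lemma~\ref{lem-ver} with $y=\log D$. Conversely, if $p^*=0$, then $z^{0\parallel}=-\theta$ and $de^y=e^y(z^0\cdot dW^0+z^1\cdot dW^1)$. So $D:=\Eb[e^y]/\E[e^{y_0}]$ has a bounded logarithm, and its integrand $\eta=\Eb[e^yz^0]/\Eb[e^y]$ satisfies $\eta^\parallel=-\theta$. By \eqref{A1bmo}, $D\in\cald(\theta)$.
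\end{proof}

\begin{remark}
Let $n=d_0$ and $K>1$. A nonzero constant premium is excluded by {\rm (i)}. It becomes an equilibrium if it is switched off as soon as the growth-optimal portfolio $1/D$ reaches $K$ times its running minimum. The resulting density is unbounded, so every equilibrium with this premium involves trade.
\end{remark}

\section{Sharp bounds on the size of the liability}\label{sec-sharp}

In this section and the next, we add the following assumption.

\begin{assumption}\label{ass-span}
The stocks span the common noise, that is, $n=d_0$.
\end{assumption}

The market is still incomplete because of $W^1$. The set $\cald(\theta)$ now has the single element $D=\cale(-\int\theta\cdot dW^0)$, and $K(\theta)=[D]$. Under $d\Q:=D_T\,d\mathbb P$, the pair $(W^D,W^1)$ is a Brownian motion.

\subsection{The entropy martingale}

Define
\[
M_t:=\E^\Q[\log D_T\,|\,\calf^0_t]=\log D_t+H_t,\qquad H_t:=\frac12\E^\Q\Bigl[\int_t^T|\theta_s|^2ds\,\Big|\,\calf^0_t\Bigr].
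\]
The conditional entropy $H$ is nonnegative and bounded, since $\theta\in\bmo$ under $\Q$. The martingale representation property is preserved by the change of measure, so $dM=m\cdot dW^D$ for an $\mathbb F^0$-progressive $m$. The relevant quantity is the maximal drawdown
\[
\Lambda(\theta):=\bigl\|\sup_t\,(M^*_t-M_t)\bigr\|_\infty .
\]
For any liability, put $x:=y+H$. Then \eqref{bsde} becomes
\begin{equation}\label{xeq}
dx=(m+\gamma p^*)\cdot dW^D+z^1\cdot dW^1-\tfrac12|z^1|^2dt,\qquad x_T=G .
\end{equation}

\begin{lemma}\label{lem-x}
{\rm (i)} For every liability, $\essinf G\le x\le\esssup G$. If $F$ supports $\theta$, then
\begin{equation}\label{xmean}
\Et[x_t]=u_0+M_t-A_t,\qquad A_t=\frac12\int_0^t\Et[|z^1_s|^2]ds,
\end{equation}
and consequently $\Lambda(\theta)\le\osc G$.\\
{\rm (ii)} $\log K(\theta)\le\Lambda(\theta)\le K(\theta)-1$.
\end{lemma}
\begin{proof}
(i) By \eqref{xeq}, the bounded process $x$ is a $\Q$-supermartingale and $e^x$ is a $\Q$-submartingale. This gives the bounds on $x$. Adding $H$ to \eqref{agg} gives \eqref{xmean}. Since $A$ is nondecreasing, $M_s-M_t\le\Et[x_s]-\Et[x_t]\le\osc G$ for $s\le t$.

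(ii) The first inequality follows from $M_s-M_T=H_s+\log(D_s/D_T)$. For the second, assume $K:=[D]<\infty$ and fix $s$. For $t\ge s$, put
\begin{equation}\label{AY}
\overline D_t:=\max_{s\le t'\le t}D_{t'},\qquad R_t:=\log\overline D_t-\overline D_t/D_t .
\end{equation}
Since $\overline D$ increases only when $\overline D=D$, we have $dR=-\overline D\,d(1/D)$. Moreover $\log D-R=g(\overline D/D)$, where $g(c):=c-\log c$ is increasing on $[1,K]$. So $R$ is a $\Q$-local martingale at bounded distance from $M$, and hence a $\Q$-martingale. It follows that
\[
M_s\le R_s+g(K)=\log D_s+K-1-\log K\le M_T+K-1 .
\]
Conditioning on $\calf^0_t$ under $\Q$ gives $M_s-M_t\le K-1$.
\end{proof}

\begin{remark}
For $F=0$ we get $x=0$, and hence $\gamma p^*=-m$. An agent without a liability therefore has the gains process $(M_0-M)/\gamma$. This is the interpretation of $\Lambda$ given in the Introduction.
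\end{remark}

\subsection{An efficient construction}

For $r>0$, put $I_r:=[1-r-e^r,\ 1+r-e^{-r}]$, which contains $[-r,r]$. The function \eqref{Phi} is increasing, and the length of $I_r$ is
\begin{equation}\label{param}
|I_r|=2r+2\sinh r=\Phi(2\cosh r-2).
\end{equation}
To keep the liability small, we now cancel only a small part of each lottery.

\begin{proposition}\label{prop-upper}
Under Assumption~\ref{ass-span}, $\calc(\theta)\le\Phi(\Lambda(\theta))$.
\end{proposition}
\begin{proof}
Write $\Lambda=\Lambda(\theta)$. If $\Lambda=0$, then $M$ is constant, $\theta=0$, and $F=0$ supports $\theta$. So assume $0<\Lambda<\infty$, and define $r>0$ by $\Lambda=2\cosh r-2$. We construct a bounded $\mathbb G$-adapted process $x$ with
\begin{equation}\label{xforward}
dx=q\,dM+\zeta\cdot dW^1-\tfrac12|\zeta|^2dt,\qquad q\text{ scalar and bounded},\quad\Eb[q]=1 .
\end{equation}
Lemma~\ref{lem-ver}, with $y=x-H$ and $v=(q-1)m$, then shows that $x_T/\gamma$ supports $\theta$.

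Let $\mu$ be the unique probability on $\{-r,r\}$ with $\int e^b\mu(db)=1$. Since $e^b+e^{-b}=2\cosh r$ on its support, $\int(e^{-b}-1)\mu(db)=\Lambda$. For small $\kappa>0$ and $b=\pm r$, put
\[
a(b):=\log\bigl((1-\kappa)e^b+\kappa\bigr),\qquad h:=\int(a(b)-b)\,\mu(db).
\]
Then $|a(b)|\le r$ and $\int e^{a(b)}\mu(db)=1$. With constants depending only on $r$,
\begin{equation}\label{expand}
a(b)-b=\kappa(e^{-b}-1)+O(\kappa^2),\qquad h=\kappa\Lambda+O(\kappa^2).
\end{equation}
Take $\kappa$ so small that $h>\kappa^2$, and define
\[
\tau_j:=\inf\{t:M_t=M_0+jh\}\wedge T,\qquad\rho_j:=\inf\{t\ge\tau_j:|M_t-M_{\tau_j}|=\kappa^2\}\wedge T .
\]
Then $\tau_j\le\rho_j\le\tau_{j+1}$, and a.s.\ $\tau_j=T$ for all large $j$.

Set $x_0:=0$. Suppose that $|x_{\tau_j}|\le r$ and $\Eb[e^{x_{\tau_j}}]=1$ on $\{\tau_j<T\}$. On this event, let $\ell$ be the $r$-lottery on $[\tau_j,\rho_j]$ started from $x_{\tau_j}$. Its outcome $b:=\ell_{\rho_j}$ has the conditional law $\mu$ given $\calf^0$. With $\epsilon:=M_{\rho_j}-M_{\tau_j}$ and $q_j:=(a(b)-b-\epsilon)/(h-\epsilon)$, define
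\[
x_t:=\begin{cases}\ell_t+M_t-M_{\tau_j},&t\in[\tau_j,\rho_j],\\[1mm]
b+\epsilon+q_j(M_t-M_{\rho_j}),&t\in[\rho_j,\tau_{j+1}].\end{cases}
\]
Since $\Eb[q_j]=1$, this satisfies \eqref{xforward}. On $\{\tau_{j+1}<T\}$ we have $x_{\tau_{j+1}}=a(b)$, so the induction continues.

On the first interval, $|x|\le r+\kappa^2$. On the second, $|\epsilon|\le\kappa^2$ and \eqref{expand} give $q_j=(e^{-b}-1)/\Lambda+O(\kappa)$, while
\[
-\Lambda\le M_t-M_{\rho_j}\le h+\kappa^2 .
\]
Thus $x$ is within $O(\kappa)$ of the segment joining $b$ and $b+1-e^{-b}$. This segment lies in $I_r$ for $b=\pm r$. Hence $\osc x_T\le|I_r|+O(\kappa)$, and we conclude by \eqref{param} on letting $\kappa\to0$.
\end{proof}

\subsection{Optimality of the construction}

A general liability can spread the agents over any distribution and expose them to idiosyncratic risk at any time. To show that this freedom does not help in the worst case, we follow Burkholder's method~\cite{Burkholder} and exhibit a special function. Put $\psi(c):=e^c-1-c$ and
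\[
B(x,\delta):=\max_{c\in\mathbb R}\bigl\{(1-\delta)\psi(c)+\psi'(c)(x-c)\bigr\},\qquad(x,\delta)\in\mathbb R\times[0,1].
\]

\begin{lemma}\label{lem-B}
The function $B$ is nonnegative, convex, and smooth up to the boundary. Moreover:\\
{\rm (i)} $B_{xx}-B_x\ge1-\delta$;\\
{\rm (ii)} $B(x,0)=\psi(x)=-B_\delta(x,0)$;\\
{\rm (iii)} $B(x,1)\le2\cosh r-2$ for $x\in I_r$.
\end{lemma}
\begin{proof}
The $c$-derivative of the expression in braces is $e^c(x-c-\delta(1-e^{-c}))$. So the maximum is attained at the unique root $b=b(x,\delta)$ of
\[
x=b+\delta(1-e^{-b}),
\]
which is smooth by the implicit function theorem. As a maximum of affine functions of $(x,\delta)$, $B$ is convex, and the choice $c=0$ gives $B\ge0$. Differentiating at the maximizer,
\[
B_x=e^b-1,\qquad B_\delta=-\psi(b),\qquad B_{xx}=\frac{e^{2b}}{e^b+\delta}.
\]
Hence $B_{xx}-B_x=1-\delta e^b/(e^b+\delta)\ge1-\delta$. For $\delta=0$ we have $b=x$, which gives (ii). For $\delta=1$, the condition $x\in I_r$ means $|b|\le r$, and $B=(e^b-1)(1-e^{-b})=2\cosh b-2$.
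\end{proof}

\begin{proposition}\label{prop-lower}
Let Assumption~\ref{ass-span} hold. Suppose that $\Lambda:=\Lambda(\theta)\in(0,\infty)$ and that $M^*_T-M_T=\Lambda$ a.s. Then $\calc(\theta)=\Phi(\Lambda)$.
\end{proposition}
\begin{proof}
Let $F$ support $\theta$, and choose $r>0$ with $|I_r|=\osc G$. After adding a constant to $G$, Lemma~\ref{lem-x} shows that $x$ takes values in $I_r$. By \eqref{param} and Proposition~\ref{prop-upper}, it suffices to prove $\Lambda\le2\cosh r-2$. Put
\[
\Delta:=\frac{M^*-M}\Lambda\in[0,1],\qquad w:=\exp\Bigl(\frac{M^*-M_0}\Lambda\Bigr),\qquad\Gamma:=w(1-\Delta).
\]
The measure $dM^*$ is carried by $\{\Delta=0\}$, so $d\Gamma=w\,dM/\Lambda$. This is an Az\'ema--Yor local martingale~\cite{AY}.

For $\alpha>0$, let $\tau:=\inf\{t:M_t=M_0+\alpha\}\wedge T$ and $E_\alpha:=\{M^*_T\ge M_0+\alpha\}$. We have $\Delta_\tau=0$ on $E_\alpha$, and $\Delta_\tau=1$ on its complement by hypothesis. So $\Gamma_\tau=e^{\alpha/\Lambda}1_{E_\alpha}$. As $\Gamma$ is bounded up to $\tau$, optional stopping gives $\Q(E_\alpha)=e^{-\alpha/\Lambda}$. Thus $M^*_T-M_0$ is exponentially distributed with mean $\Lambda$, and
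\begin{equation}\label{weights}
\E^\Q[w_\tau1_{E_\alpha}]=1,\qquad\E^\Q[w_\tau1_{E_\alpha^c}]=\alpha/\Lambda .
\end{equation}

Let $d\widetilde\Q:=(\gh/\gamma)\,d\Q$. Under $\widetilde\Q$, the pair $(W^D,W^1)$ is still a Brownian motion. This measure agrees with $\Q$ on $\calf^0$, and its conditional expectation given $\calf^0$ is $\Et$. Apply It\^o's formula to $wB(x,\Delta)$, using \eqref{xeq}. Besides a local martingale, there are three contributions.
\begin{itemize}
\item The term $w(B+B_\delta)\,dM^*/\Lambda$ vanishes by Lemma~\ref{lem-B}(ii).
\item The second-order term due to $W^D$ is nonnegative, because $B$ is convex.
\item The remaining term $\frac12w(B_{xx}-B_x)|z^1|^2dt$ is at least $\frac12\Gamma|z^1|^2dt$ by Lemma~\ref{lem-B}(i).
\end{itemize}
Up to $\tau$, the process $wB(x,\Delta)$ is bounded and nonnegative. By localization and monotone convergence,
\[
\E^{\widetilde\Q}[w_\tau B(x_\tau,\Delta_\tau)]\ \ge\ \frac12\E^{\widetilde\Q}\int_0^\tau\Gamma_t|z^1_t|^2dt=\E^\Q\int_0^\tau\Gamma_t\,dA_t=\E^\Q[\Gamma_\tau A_\tau].
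\]
By \eqref{xmean}, $A_\tau\ge\alpha-|I_r|$ on $E_\alpha$, so the right side is at least $\alpha-|I_r|$. Bounding the left side by Lemma~\ref{lem-B}(ii), (iii) and \eqref{weights}, we obtain
\[
\alpha-|I_r|\le\max_{I_r}\psi+(2\cosh r-2)\,\frac\alpha\Lambda .
\]
Divide by $\alpha$ and let $\alpha\to\infty$.
\end{proof}

We arrive at the second main result.

\begin{theorem}\label{th-sharp}
Under Assumption~\ref{ass-span}, every premium satisfies
\begin{equation}\label{chain}
\log K(\theta)\le\Lambda(\theta)\le\calc(\theta)\le\Phi(\Lambda(\theta))\le\Phi(K(\theta)-1).
\end{equation}
For every $\lambda\in(0,\infty)$, there is a premium with $\Lambda(\theta)=\lambda$ for which the first two inequalities are equalities. There is another with $\Lambda(\theta)=\lambda$ for which the last two are equalities.
\end{theorem}
\begin{proof}
The inequalities follow from Lemma~\ref{lem-x} and Proposition~\ref{prop-upper}. Let $\mathbf e\in\mathbb R^{d_0}$ be a unit vector.

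For the first example, let $G:=\lambda1_{\{\mathbf e\cdot W^0_T>0\}}$ and $D_t:=\E[e^G|\calf^0_t]/\E[e^G]$. By \eqref{A1bmo}, $D$ is the density of a premium. The liability $G/\gamma$ supports it, by Lemma~\ref{lem-ver} with $v=\zeta=0$. So $\calc(\theta)\le\lambda$. On the other hand, $\mathbf e\cdot W^0_{T/2}$ exceeds any given level and $\mathbf e\cdot W^0_T<0$ with positive probability. Hence $[D]=e^\lambda$.

For the second example, let $K:=1+\lambda$ and
\begin{equation}\label{extremal}
\theta_t:=\frac{\mathbf e}{\sqrt{T-t}}\,1_{\{t<\tau\}},\qquad\tau:=\inf\{t:D^*_t=KD_t\}.
\end{equation}
Before $\tau$, $\log D$ is a Brownian motion with drift $-1/2$, run with the clock $\log(T/(T-t))$. Hence $\tau<T$ a.s.\ and $[D]=K$, and $\theta\in\bmo$ by \eqref{A1bmo}. Consider the martingale $R$ of \eqref{AY} with $s=0$. Since $D^*_T=KD_T$, we have $M_T=R_T+g(K)$, and therefore
\[
M=\log D^*-D^*/D+g(K),\qquad M^*-M=D^*/D-1 .
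\]
Thus $\Lambda(\theta)=\lambda=M^*_T-M_T$, and Proposition~\ref{prop-lower} applies.
\end{proof}

\begin{remark}
As $\lambda\to\infty$, we have $\Phi(\lambda)=\lambda+2\log\lambda+2+o(1)$. So $\calc(\theta)/\Lambda(\theta)\to1$ uniformly as $\Lambda(\theta)\to\infty$. As $\lambda\to0$, we have $\Phi(\lambda)\sim4\sqrt\lambda$. In \eqref{extremal}, both $\theta$ and $D$ are unbounded. Unbounded premia and pricing kernels therefore occur for arbitrarily small liabilities.
\end{remark}

\section{Equilibria with a prescribed aggregate liability}\label{sec-agg}

Suppose now that the liability per capita $\Eb[F]$ is observed together with the premium. We call an $\calf^0_T$-measurable variable $\Xi$ \emph{announced from below} if there are deterministic times $0<t_1<t_2<\cdots$ tending to $T$, and $\calf^0_{t_j}$-measurable variables $\Xi_j$, such that $\Xi_j\uparrow\Xi$ a.s. This property takes the place of the one-sided inequality in \cite{CD}.

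\begin{theorem}\label{th-agg}
Let Assumption~\ref{ass-span} hold. Let $\theta$ be a premium, and let $\overline F$ be bounded and $\calf^0_T$-measurable. There is a liability $F$ that supports $\theta$ and satisfies $\Eb[F]=\overline F$ if and only if $[D]<\infty$ and
\[
\Xi:=\log D_T-\gh\,\overline F
\]
is announced from below.
\end{theorem}
\begin{proof}
If such an $F$ exists, Lemma~\ref{lem-agg} gives $[D]<\infty$. Since $u_T=\gh\overline F$, it also gives $\Xi=A_T-u_0$, and we may take $\Xi_j=A_{t_j}-u_0$.

For the converse, put $c:=\gh\|\overline F\|_\infty+\log[D]$. Then
\begin{equation}\label{Xi}
0\le\log D^*_T\le\Xi+c\le\log D_T+2c .
\end{equation}

\emph{Step 1.} We find an $\mathbb F^0$-adapted, nondecreasing and absolutely continuous $A$ with
\begin{equation}\label{Aprop}
A_0=0,\qquad A_T=\Xi+c,\qquad|A-\log D|\le C:=2+2c .
\end{equation}
Let $A'$ vanish on $[0,t_1]$ and be linear on each $[t_j,t_{j+1}]$, with $A'_{t_{j+1}}=(\Xi_j+c)^+$. It is adapted, nondecreasing and absolutely continuous, with $A'_T=\Xi+c$.

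Next let $\rho_j:=\inf\{t:\log D_t=j\}\wedge T$, and take $\nu^j$ from Lemma~\ref{lem-lot}(i) for the pair $(\rho_j,\rho_{j+1})$. Put
\[
A''_t:=\sum_{j\ge1}\Bigl(1\wedge\int_0^t\nu^j_sds\Bigr).
\]
For $j\ge0$ and $t\in(\rho_j,\rho_{j+1}]$, we have $j-1\le A''_t\le j\le\log D^*_t\le j+1$.

Set $A:=A'\vee A''$. Then $A\ge\log D-2$, and $A_T=\Xi+c$ by \eqref{Xi}. Moreover $e^{A_t}\le e^{A_T}\le e^{2c}D_T$, and conditioning on $\calf^0_t$ gives $A_t\le\log D_t+2c$. This proves \eqref{Aprop}.

\emph{Step 2.} We run lotteries at a speed determined by $A$. Let $\beta$ be a Brownian motion started from $1$ and stopped at its exit time $\vartheta$ from $(e^{-2},e^2)$. The function
\[
f(s):=-\E[\log\beta_s]=\frac12\int_0^s\E\bigl[\beta_t^{-2}1_{\{t<\vartheta\}}\bigr]dt
\]
has a continuous positive derivative, and $f(\infty)=2\tanh1>1$. So the clocks
\[
c^j_t:=f^{-1}\bigl(1\wedge(A_t-j)^+\bigr),\qquad j\ge0,
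\]
are absolutely continuous. Let $e^{\ell^j}$ be the process $1+\int(\dot c^j)^{1/2}dW^{1,1}$, stopped when it leaves $(e^{-2},e^2)$. Given $\calf^0$, it is a deterministic time change of $\beta$. Hence
\[
|\ell^j|\le2,\qquad\Eb[\ell^j_t]=-\bigl(1\wedge(A_t-j)^+\bigr).
\]
The clocks run on disjoint time sets. Therefore $\sum_j\ell^j$ has the form $\int\zeta\cdot dW^1-\frac12\int|\zeta|^2dt$, and its population average is $-A$.

\emph{Step 3.} Let $\tau_j:=\inf\{t:A_t=j+1\}$, with $\inf\emptyset=\infty$. The process $\ell^j$ is constant after $\tau_j$. On $\{\tau_j\le T\}$ put $b_j:=\ell^j_{\tau_j}+1$, so that $|b_j|\le3$ and $\Eb[b_j]=0$. Define
\[
y_t:=\log D_t+\sum_{j\ge0}\ell^j_t+\sum_{j:\,\tau_j\le t}b_j\Bigl(\frac{D_{\tau_j}}{D_t}-1\Bigr).
\]
The sums have a.s.\ finitely many nonzero terms. This process satisfies \eqref{forward} with $v_t=\theta_t\sum_{\tau_j<t}b_jD_{\tau_j}/D_t$, and $\Et[v]=0$. With $J:=\lfloor A_t\rfloor$, it can be written as
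\[
y_t=(\log D_t-J)+\ell^J_t+\sum_{j<J}b_j\frac{D_{\tau_j}}{D_t}.
\]
By \eqref{Aprop}, $|\log D_t-J|\le C+1$ and $D_{\tau_j}/D_t\le e^{2C+j+1-J}$. So $y$ is bounded, and $F:=(y_T+c)/\gamma$ supports $\theta$ by Lemma~\ref{lem-ver}. Finally,
\[
\gh\,\Eb[F]=\Eb[y_T]+c=\log D_T-A_T+c=\gh\,\overline F.\qedhere
\]
\end{proof}

The theorem has two contrasting consequences.

\begin{corollary}
In the setting of Theorem~\ref{th-agg}, the following hold.\\
{\rm (i)} Suppose that $[D]<\infty$ and that $\theta$ vanishes after some $\tau\in\calt^0$ with $\tau<T$ a.s. Then every bounded $\calf^0_\tau$-measurable $\overline F$, in particular $\overline F=0$, is the aggregate of a liability supporting $\theta$.\\
{\rm (ii)} Suppose that $D_T$ and $\overline F$ are functions of $W^0_T$. Then $\overline F$ is the aggregate of a liability supporting $\theta$ if and only if $D_T=e^{\gh\overline F}/\E[e^{\gh\overline F}]$.
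\end{corollary}
\begin{proof}
(i) With $c$ as in \eqref{Xi}, take $\Xi_j:=\Xi$ on $\{\tau\le t_j\}$ and $\Xi_j:=-c$ elsewhere.

(ii) The conditional law of $W^0_T$ given $\calf^0_{t_j}$ is equivalent to Lebesgue measure. So $\Xi_j\le\Xi$ forces $\Xi_j\le\essinf\Xi$, and $\Xi$ is announced from below only if it is constant. Conversely, if $\Xi$ is constant, then $\log D$ is bounded and the theorem applies.
\end{proof}

Thus idiosyncratic risk can generate every $A_1$ premium that ends before $T$, even when the aggregate liability is zero. However, if the pricing kernel and the aggregate liability both depend only on $W^0_T$, the kernel must be that of a representative agent with risk aversion $\gh$.

\section{Conclusion and discussions}\label{sec-concl}

We have identified the range of the Fujii--Sekine model with bounded liabilities: it consists of the premia that admit an $A_1$ martingale density. When the stocks span the common noise, we have also obtained sharp bounds on the required size of the liability, and the exact joint restriction on the premium and the aggregate liability.

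Several questions remain. For $n<d_0$, we do not know whether the quadratic upper bound in Theorem~\ref{th-main} can be made linear in $K$, as it is in \eqref{chain}. Nor do we know how Theorem~\ref{th-agg} extends to that case. Our liabilities are path dependent, and a Markovian structure may restrict the premia further. Finally, boundedness is essential for the $A_1$ condition. It would be interesting to learn which conditions replace it when the liability only has exponential moments.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem-lot}}\label{app-lot}

(i) Stopping times of a Brownian filtration are predictable. So there are $\rho_j\in\calt^0$ with $\rho_j\uparrow\rho$, and $\rho_j<\rho$ on $\{\rho>0\}$. Choose constants $c_j>0$ so large that
\[
\mathbb P\bigl(\tau<\rho,\ c_j(\rho-\tau\vee\rho_j)<1\bigr)\le2^{-j},
\]
and put $\nu:=\sum_jc_j1_{(\tau\vee\rho_j,\,\rho)}$. For $t<\rho$, only finitely many terms are nonzero on $[0,t]$. By the Borel--Cantelli lemma, $\int_0^\rho\nu_sds=\infty$ a.s.\ on $\{\tau<\rho\}$.

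(ii) Let $e^{\ell_t}$ be the process $e^\chi+\int_\tau^t\sqrt{\nu_s}\,dW^{1,1}_s$, stopped at its first visit to $\{e^{-r},e^r\}$. Given $\calf^0$, and on $\{\tau<\rho\}$, this is a stopped Brownian motion run with a deterministic clock that tends to infinity as $t\uparrow\rho$. It is therefore stopped strictly before $\rho$. It is also a bounded martingale given $\calf^0$, so $\Eb[e^{\ell_\rho}]=\Eb[e^\chi]$. It\^o's formula gives the stated form of $\ell$. The only nonzero coordinate of $\zeta$ is $e^{-\ell}\sqrt\nu$, up to the stopping time, and it is pathwise square integrable. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop-dual}}\label{app-dual}

For $D\in\cald(\theta)$, the product $DX^p$ is a positive local martingale. Hence
\[
\E[X^p_T|\calf^0_t]\le[D]\,\E[D_TX^p_T|\calf^0_t]/D_t\le[D]\,X^p_t ,
\]
and $K(\theta)\le[D]$.

Conversely, suppose that $K:=K(\theta)<\infty$, and set
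\[
J_t:=\esssup_p\E[X^p_T/X^p_t\,|\,\calf^0_t]\in[1,K].
\]
Strategies can be pasted at time $t$ along events in $\calf^0_t$. So the family on the right is directed upward, and $J_t$ is an increasing limit of its members. Concatenating strategies at $t$ and using monotone convergence, we get $\E[X^p_tJ_t|\calf^0_s]\le X^p_sJ_s$ for $s\le t$ and all $p$. For $t<T$, replace $J_t$ by its right limit along the rationals. Then every $X^pJ$ is a c\`adl\`ag supermartingale, and still $1\le J\le K$.

In particular, $\log J$ is a bounded supermartingale. By the Doob--Meyer decomposition and martingale representation,
\[
J=J_0De^{-A},\qquad D=\cale\Bigl(\int\eta\cdot dW^0\Bigr),
\]
where $A$ is predictable and of finite variation, with $A_0=0$. Consequently,
\[
X^pJ=J_0\,\cale\Bigl(\int(p+\eta)\cdot dW^0\Bigr)\exp\Bigl(\int p\cdot(\theta+\eta)\,dt-A\Bigr).
\]
The left side is a supermartingale. By integration by parts and uniqueness of the canonical decomposition, the last factor is nonincreasing.

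Taking $p=0$ shows that $A$ is nondecreasing. Taking $p=c\,(\theta+\eta^\parallel)/(1+|\theta+\eta^\parallel|)$ gives
\[
c\int_0^T\frac{|\theta+\eta^\parallel|^2}{1+|\theta+\eta^\parallel|}\,dt\le A_T\qquad\text{for all }c\in\mathbb N,
\]
so $\eta^\parallel=-\theta$. Finally, $D_s/D_t\le J_s/J_t\le K$ for $s\le t$. By \eqref{A1bmo}, $\eta\in\bmo$. Thus $D\in\cald(\theta)$ and $[D]\le K$. \hfill$\square$

\end{document}
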